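# Tight Inapproximability of Linear Best Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regression duel, two predictors face the same labeled points, and each point goes to the more accurate one. Ben-Porat and Tennenholtz showed that a best linear response can be computed in polynomial time when the number of parameters $n$ is fixed, and that the problem is NP-hard otherwise. We determine, up to a factor of $n^\epsilon$, the worst-case approximability of the *loss* of a linear response, namely the fraction of points it fails to win. A classical argument achieves a factor of $n+1$. We prove that for every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish samples on which some linear response has loss at most $n^{-1+\epsilon}$ from samples on which every linear response has loss at least $n^{-\epsilon}$. This holds even when the opponent is a least squares fit. The same gap holds for fitting halfspaces, where to our knowledge only factors of $n^{o(1)}$ were known to be NP-hard. We also show that unless P = NP, no polynomial time algorithm finds a symmetric pure $n^{-\epsilon}$-equilibrium of the linear duel on every sample that has an $n^{-1+\epsilon}$-equilibrium of that kind. The reduction is deterministic and does not use the PCP theorem.

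## 1 Introduction

A predictor that operates in a market is judged against its rivals. Ben-Porat and Tennenholtz [5] modeled this as a duel. An *agent* observes labeled points together with the errors of an *opponent*, and looks for a linear predictor that is closer to the label on as many points as possible.

Consider a company that enters the market for used car valuations. The incumbent fits least squares, and the entrant has a record of the incumbent's estimates and of the sale prices. If a car is described by two or three attributes, the entrant can compute a best response with the algorithm of [5]. If it is described by thousands, she still needs only a modest amount of data, but exact optimization is NP-hard. This need not discourage her, since a response that concedes slightly more points than necessary would serve her just as well. Indeed, the experiments in [5] use a time-limited integer programming solver with no guarantee of optimality.

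Her situation raises three problems:

1. If some linear response wins almost all the points, how many must an efficient algorithm concede?
2. Does it help to know that the opponent runs a classical regression algorithm?
3. The paper [5] closes by asking for a linear predictor that is a best response to itself. If such a predictor nearly exists, can it be approximated efficiently?

For Problem 1, Helly's theorem yields a response that concedes at most $n+1$ times the optimal number of points, where $n$ is the number of parameters [1]. The method is crude: it repeatedly finds a small set of points that cannot all be won, and gives up the whole set. We show that its exponent is optimal unless P = NP. In the worst case, Problems 2 and 3 have negative answers with the same gap.

**Our contribution.** Our main result is an NP-hardness gap of $n^{-1+\epsilon}$ versus $n^{-\epsilon}$ for the loss of a linear response, against an opponent who minimizes both the square error and the absolute error (Theorem 1). The construction also gives the optimal exponent for the minimum disagreement problem for halfspaces (Corollary 2). Finally, we transfer the gap to the search for an approximate symmetric pure equilibrium, and for a hyperplane of regression depth close to one half (Theorem 2). The main tool is an elementary gadget in which polynomial fingerprints force every small solution to describe actual truth assignments.

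### 1.1 Related work

The NP-hardness proof in [5] reduces from Independent Set and concerns exact optimization. A later paper by the same authors [6] studies a different payoff, based on user tolerances, under which the empirical game always has a pure equilibrium.

Responding to a linear opponent amounts to fitting a halfspace to the signs of her residuals. For minimizing the number of errors of a halfspace, Amaldi and Kann [1] give the linear factor mentioned above, and the subsampling method of Kearns and Li [15] gives a comparable guarantee in the learning setting. Arora, Babai, Stern and Sweedyk [3], followed by [1], rule out factors up to $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Related problems include Horn clause deletion [16] and minimum monotone satisfying assignment. For the latter, a factor of $2^{\log^{1-o(1)}n}$ is NP-hard [10], and polynomial factors were obtained under the planted dense subgraph conjecture [7].

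Two other lower bounds are incomparable with ours. For constant $\epsilon$, it is NP-hard to distinguish halfspace error $\epsilon$ from error $1/2-\epsilon$ [11, 13]. There the error in the negative case is much larger than ours, while the ratio is much smaller. Daniely [8] obtains subpolynomial ratios against learners with arbitrary output, under an average-case assumption.

Regression depth was introduced by Rousseeuw and Hubert [18], and its maximizers are minimax optimal in several contamination models [12]. Amenta et al. [2] give algorithms for fixed dimension, and observe that testing depth is NP-hard in general.

Several of our ingredients have earlier sources. Fingerprinting is classical [14]. Gaps for list-valued assignments were proved without PCPs by Barto and Kozik [4]. A 2026 manuscript by OpenAI [17], which we cite from memory and do not rely on, announces fixed polynomial factors for the closest vector and binary nearest codeword problems. We credit to it the idea of tabulating the evaluations of a polynomial that encodes the assignment, and charging for the entries used. Lemma 1 below is a simple disperser in the style of Saks, Srinivasan and Zhou [19]. Dispersers have long been used to sharpen inapproximability exponents, e.g. in [20].

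## 2 Problem formulation

We use the notation of [5]. The model is as follows:

1. Instances lie in $\mathbb R^{n-1}$. A linear strategy is a vector $h\in\mathbb R^n$, and it predicts $h(x)=h\cdot(x,1)$.

2. A sample is a sequence $\mathcal S=(x_i,y_i,p_i)_{i=1}^m$ with rational entries, where $y_i$ is the label of $x_i$ and $p_i$ is the opponent's absolute error on it. Repetitions are allowed.

3. The strategy $h$ *wins* point $i$ if $|h(x_i)-y_i|<p_i$. Its *loss* $L_{\mathcal S}(h)$ is the fraction of points it does not win. We write $\mathrm{OPT}(\mathcal S)=\min_h L_{\mathcal S}(h)$. The loss on a distribution is defined in the same way.

4. In the simultaneous game on a sample $(x_i,y_i)_{i=1}^m$, both players choose linear strategies. The payoff $\pi(g,h)$ is the fraction of points on which $g$ is strictly closer to the label than $h$, plus half the fraction of ties. We call $h$ a *$\gamma$-equilibrium* if $\pi(g,h)\le 1/2+\gamma$ for every linear $g$.

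Our reductions start from a 3-CNF formula $\varphi$ with $N$ variables and distinct clauses. By adding unused variables, we may assume that $N$ exceeds any given constant.

### 2.1 Implication systems and automata

An *implication system* consists of a finite set of *atoms* and a set of *rules* $u\to V$, where $u$ is an atom and $V$ is a possibly empty set of atoms. A set $X$ of atoms *violates* the rule if $u\in X$ and $V\cap X=\emptyset$. It is *closed* if it violates no rule. The system is *layered* if its atoms are partitioned into nonempty levels $0,\dots,\Lambda$ so that, in every rule, all of $V$ lies one level above $u$.

An *automaton* $\alpha$ reads a binary string of length at most $N$ from left to right. It has a finite set of states, a start state, and a transition table for each position. We write $\alpha(s)$ for its state after reading $s$, and $s_{\le j}$ for the prefix of $s$ of length $j$.

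For a prime $q$ and a *seed* $z\in\mathbb F_q$, the *fingerprint*
$$F_z(s)=\sum_{i=1}^{|s|}s_i z^{i-1}\in\mathbb F_q$$
is an automaton with $q$ states. Two distinct strings of the same length have equal fingerprints for fewer than $N$ seeds, since their difference is a nonzero polynomial of degree less than $N$.

## 3 Best linear response

We first recall the upper bound, which is the argument of [1] in our setting. All proofs appear in the appendix.

**Proposition 1.** *Against any opponent, a linear response with loss at most $(n+1)\,\mathrm{OPT}(\mathcal S)$ can be found in polynomial time.*

Our main result shows that little more can be done.

**Theorem 1.** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish between*
$$\mathrm{OPT}(\mathcal S)\le n^{-1+\epsilon}\qquad\text{and}\qquad \mathrm{OPT}(\mathcal S)\ge n^{-\epsilon}.$$
*This holds even if the instances are integer vectors, the labels are $\pm1$, and the opponent uses a linear predictor that minimizes both the square error and the absolute error on the sample. In particular, approximating the minimum loss within $n^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$.*

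The proof has four steps. The first supplies a small family of automata, one of which takes many values on any given large set of strings.

**Lemma 1.** *Fix an integer $t\ge2$. Let $N\ge 8t$, $\kappa=N^t$ and $k=\kappa^t$. In time polynomial in $N$, one can construct a family $\mathcal G$ of at most $\kappa^3$ automata with the following properties.*

1. *Each $g\in\mathcal G$ has at most $\kappa^{t+2}$ states, and has a position $j(g)\le N$ after which its state never changes.*
2. *For every $j\le N$ and $A\subseteq\{0,1\}^j$ with $|A|\ge k$, some $g\in\mathcal G$ satisfies $j(g)\le j$ and $|g(A)|\ge\kappa^{t-1}/2$.*

The second step is the core of the argument. We build a system whose atoms are claims of the form "some prefix of length $j$ has this fingerprint and leads this automaton to that state". A closed set is merely a locally consistent collection of such claims. However, as long as few prefixes are involved, there are seeds that tell them all apart, and for these seeds the claims must describe one common set of actual strings. If this set stays small until the last position, it contains a satisfying assignment. For an unsatisfiable formula it must therefore become large, and Lemma 1 detects this.

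**Lemma 2.** *For every $\delta\in(0,1)$ there are an integer $c$ and a polynomial time algorithm that maps $\varphi$ to a layered system with one input atom on its first level and $M\ge N$ output atoms on its last level. The system has at most $M^c$ atoms and at most $M^c$ rules, and:*

1. *If $\varphi$ is satisfiable, some closed set contains the input and at most $M^\delta$ outputs.*
2. *If $\varphi$ is unsatisfiable, every closed set that contains the input contains at least $2M^{1-\delta}$ outputs.*

This gap is nearly linear in the number of outputs, but the gadget has many more atoms than outputs. The third step arranges copies of it in a tree of constant depth. The gap multiplies along the tree, while the overhead is paid only once.

Below, a *constraint* on a set $X$ is either a rule or the requirement that $X$ contain a designated *root* atom.

**Lemma 3.** *For every $\epsilon\in(0,1/2)$ there is a polynomial time algorithm that maps $\varphi$ to a layered system with $d\ge N$ atoms and a list of constraints, with repetitions. Writing $n=d+1$:*

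1. *If $\varphi$ is satisfiable, some set violates at most an $n^{-1+\epsilon}$ fraction of the list.*
2. *If $\varphi$ is unsatisfiable, every set violates at least an $n^{-\epsilon}$ fraction of the list.*

The last step turns constraints into strict linear inequalities. Index the coordinates of $\mathbb R^d$ by the atoms. The *vector* of a rule $u\to V$ is $\sum_{v\in V}e_v-e_u$, and the vector of the root requirement is $e_{\mathrm{root}}$. In a layered system, these vectors lie in $\{-1,0,1\}^d$.

**Lemma 4.** *Consider a layered system with $d\ge2$ atoms, and let $B=d^{d+3}$.*

1. *For every set $X$ there is $w\in\mathbb Z^d$ such that $1\le a\cdot w\le B$ for the vector $a$ of every constraint that $X$ satisfies.*
2. *For every $w\in\mathbb R^d$, if $\{u:w_u>0\}$ violates a constraint with vector $a$, then $a\cdot w\le0$.*

Theorem 1 follows by placing a point with label $1$ at each constraint vector $a$, and a point with label $-1$ at $-a$. One further pair of points makes the zero predictor optimal for both classical losses.

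The theorem carries over to the learning problem of [5].

**Corollary 1.** *Fix $\epsilon\in(0,1/2)$. Unless NP = RP, no polynomial time learner has the following guarantee: on every distribution for which some linear response has loss at most $n^{-1+\epsilon}$, it outputs with probability at least $2/3$ a linear response with loss less than $n^{-\epsilon}$.*

The lemmas also apply to two older problems.

**Corollary 2.** *For every fixed $\epsilon\in(0,1/2)$, it is NP-hard to distinguish an optimum of at most $n^{-1+\epsilon}$ from an optimum of at least $n^{-\epsilon}$ in each of the following problems.*

1. *Given a list of labeled points in $\{-1,0,1\}^{n-1}$, minimize the fraction misclassified by an affine halfspace.*
2. *Given a list of Horn clauses of unrestricted width on $n-1$ variables, minimize the fraction left unsatisfied.*

## 4 Equilibrium

We now turn to the simultaneous game. Theorem 1 alone does not imply that equilibria are hard to find, since an algorithm might locate a stable strategy without being able to respond to an arbitrary one. We therefore use a second encoding, in which every instance appears twice, with two different labels. A prediction between the labels guarantees half of these two points. A prediction outside them loses both to a rival who moves slightly inward. A stable strategy must thus respect almost all the intervals that can be respected.

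The same encoding applies to the *regression depth* of [18], which in normalized form is
$$\operatorname{depth}(h)=\min_v\frac1m\,\bigl|\{i:(y_i-h(x_i))\,v(x_i)\le0\}\bigr|.$$
Here $v$ ranges over the affine functions that vanish at no $x_i$.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. Unless P = NP, neither of the following tasks can be performed in polynomial time.*

1. *Given a sample that has an $n^{-1+\epsilon}$-equilibrium, find an $n^{-\epsilon}$-equilibrium.*
2. *Given a sample on which some linear predictor has depth at least $1/2-n^{-1+\epsilon}$, find a linear predictor of depth at least $1/2-n^{-\epsilon}$.*

## 5 Discussion

Assuming P $\ne$ NP, the best polynomial time approximation factor for the loss of a linear response lies between $n^{1-\epsilon}$ and $n+1$, for every fixed $\epsilon>0$. Knowing that the opponent minimizes a classical loss does not change the exponent.

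In our hard instances the loss tends to zero even in the negative case, although at an arbitrarily slow polynomial rate. We do not know whether $n^{-\epsilon}$ can be replaced by a constant. The strongest possible statement would combine our positive case with the negative case of [11, 13]. Is it hard to beat a linear opponent on 51% of the points, given that she can be beaten on all but an $n^{-1+\epsilon}$ fraction?

Our bounds also concern linear outputs and worst-case data. They leave open what an agent can gain from a nonlinear response or from a mixed strategy. Assumptions on the noise are known to help in related problems, such as linear regression under Massart noise [9]. It would be useful to identify the assumptions that explain the success of the solver used in [5].

## Appendix A: Omitted proofs from Section 3

**Proof of Proposition 1.** The strategies that win a given point form a convex subset of $\mathbb R^n$, defined by two strict inequalities. Whether a set of points can be won simultaneously is decided by a linear program that maximizes a common slack.

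While the remaining points cannot all be won, find an inclusion-minimal subset that cannot be won, and discard it. By Helly's theorem, this subset has at most $n+1$ points. At the end, return a strategy that wins all the remaining points. The discarded subsets are disjoint, and every strategy fails to win at least one point in each of them. $\square$

**Proof of Lemma 1.** Choose a prime $q_0$ with $4t\kappa N\le q_0\le 8t\kappa N\le\kappa N^2$. In this proof, fingerprints are taken over $\mathbb F_{q_0}$. For every seed $z$ and all positions $1\le j_1\le\dots\le j_t\le N$, include in $\mathcal G$ the automaton
$$g(s)=\bigl(F_z(s_{\le\min(j_l,|s|)})\bigr)_{l=1}^t,\qquad j(g)=j_t .$$
There are at most $q_0N^t\le\kappa^3$ such automata, each with $q_0^t\le\kappa^tN^{2t}=\kappa^{t+2}$ states.

For the second property, we may assume that $|A|=k=\kappa^t$. Define the *weight* of a string to be the number of members of $A$ that extend it. For $s\in A$ and $0\le l\le t$, let $j_l(s)$ be the length of the shortest prefix of $s$ whose weight is at most $\kappa^{t-l}$. Then
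$$0=j_0(s)<j_1(s)\le\dots\le j_t(s)\le j.$$
By the pigeonhole principle, some $A'\subseteq A$ with $|A'|\ge k/N^t=\kappa^{t-1}$ has a common sequence $j_0,\dots,j_t$.

For $s\in A'$ and $1\le l\le t$, let
$$R_l(s)=\{s'_{\le j_l}: s'\in A',\ s'_{\le j_{l-1}}=s_{\le j_{l-1}}\}.$$
We claim that $|R_l(s)|\le2\kappa$. If $j_l=j_{l-1}$, the set is a singleton. Otherwise, delete the last bit of each member. By the minimality of $j_l$, every resulting string has weight greater than $\kappa^{t-l}$. These strings have equal length and extend $s_{\le j_{l-1}}$, whose weight is at most $\kappa^{t-l+1}$. Hence there are fewer than $\kappa$ of them, which proves the claim.

Say that $z$ *isolates* $s$ if, for every $l$, the fingerprint of $s_{\le j_l}$ differs from those of all other members of $R_l(s)$. A uniform seed fails to isolate $s$ with probability at most $2t\kappa N/q_0\le1/2$. Some seed $z$ therefore isolates at least half of $A'$. Let $g$ be the automaton with parameters $z,j_1,\dots,j_t$.

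Suppose that $s$ is isolated and $s'\in A'\setminus\{s\}$. The prefix $s_{\le j_t}$ has weight one, so $s'_{\le j_t}\ne s_{\le j_t}$. For the least $l$ with $s'_{\le j_l}\ne s_{\le j_l}$, we have $s'_{\le j_l}\in R_l(s)$. Thus $g(s')$ and $g(s)$ differ in coordinate $l$. It follows that $|g(A)|\ge|A'|/2\ge\kappa^{t-1}/2$. $\square$

**Proof of Lemma 2.** Let $t=\lceil7/\delta\rceil$, assume that $N\ge8t$, and take $\kappa,k,\mathcal G$ from Lemma 1. Choose a prime $q$ with $2k^2N^2<q\le4k^2N^2$. Let $\mathcal A$ consist of the following automata:

- the fingerprints $F_z$, for $z\in\mathbb F_q$;
- for each clause of $\varphi$, a two-state automaton that records whether the bits read so far make one of its literals true;
- the members of $\mathcal G$.

We first build a system that is not layered.

*Atoms.* There is one input atom. There is an output atom $o(g,\sigma)$ for every $g\in\mathcal G$ and every state $\sigma$ of $g$. We add unused outputs so that their number is exactly $M=\kappa^{t+5}$.

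The remaining atoms are the tuples $(z,\alpha,j,f,\sigma)$, where $z,f\in\mathbb F_q$, $\alpha\in\mathcal A$, $0\le j\le N$, and $\sigma$ is a state of $\alpha$. For $j=0$ we keep only the tuples in which $f=0$ and $\sigma$ is the start state. We call $(z,\alpha,j)$ the *type* of the tuple. For a string $s$, write
$$\langle z,\alpha,s\rangle=(z,\alpha,|s|,F_z(s),\alpha(s)).$$
If $u$ is a tuple with $j<N$ and $b$ is a bit, let $u^b$ be the tuple of type $(z,\alpha,j+1)$ obtained by feeding $b$ to both $F_z$ and $\alpha$. Thus $\langle z,\alpha,s\rangle^b=\langle z,\alpha,sb\rangle$.

*Rules.* For every tuple $u=(z,\alpha,j,f,\sigma)$ we include:

- **Start.** If $j=0$, the rule $\mathrm{input}\to\{u\}$.
- **Forward.** If $j<N$, the rule $u\to\{u^0,u^1\}$.
- **Backward.** If $j>0$, the rule $u\to\{v: v^0=u\text{ or }v^1=u\}$.
- **Switch.** For each $\beta\in\mathcal A$, the rule $u\to V$, where $V$ consists of all tuples of the form $(z,\beta,j,f,\sigma')$.
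- **Swap.** If $\alpha=F_{z'}$, the rule $u\to\{(z',F_z,j,\sigma,f)\}$.
- **Reject.** If $j=N$, $\alpha$ is a clause automaton, and $\sigma$ is its unsatisfied state, the rule $u\to\emptyset$.
- **Output.** If $\alpha\in\mathcal G$ and $j\ge j(\alpha)$, the rule $u\to\{o(\alpha,\sigma)\}$.

Since $t$ is fixed, the system can be written down in time polynomial in $N$.

*The satisfiable case.* Let $s\in\{0,1\}^N$ satisfy $\varphi$. Take the input, all tuples $\langle z,\alpha,s_{\le j}\rangle$, and the outputs $o(g,g(s))$ for $g\in\mathcal G$. The first five kinds of rules hold because all the chosen tuples describe prefixes of one string. Reject holds because $s$ satisfies every clause. Output holds because the state of $g$ is constant from position $j(g)$ on. The number of chosen outputs is $|\mathcal G|\le\kappa^3\le M^\delta$.

*The unsatisfiable case.* Let $X$ be a closed set containing the input. Say that a pair $(A,Z)$, with $\emptyset\ne A\subseteq\{0,1\}^j$ and $Z\subseteq\mathbb F_q$, *explains position $j$* if the following holds: for every $z\in Z$ and $\alpha\in\mathcal A$, the members of $X$ of type $(z,\alpha,j)$ are exactly the tuples $\langle z,\alpha,s\rangle$ with $s\in A$.

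**Claim 1.** *Suppose that $(A,Z)$ explains position $j<N$, with $|A|<k$ and $|Z|>2k^2N$. Then some pair $(A',Z')$ with $|Z'|\ge|Z|-2k^2N$ explains position $j+1$.*

To prove the claim, let $D=\{sb:s\in A,\ b\in\{0,1\}\}$. Let $Z'$ consist of the seeds $z\in Z$ for which $F_z$ is injective on $D$. There are fewer than $2k^2$ pairs in $D$, and each excludes fewer than $N$ seeds. Hence $|Z'|\ge|Z|-2k^2N>0$. For $z\in Z'$ and $\alpha\in\mathcal A$, define
$$A(z,\alpha)=\{s\in D:\langle z,\alpha,s\rangle\in X\}.$$
We make four observations.

(a) Every $u\in X$ of type $(z,\alpha,j+1)$ equals $\langle z,\alpha,s\rangle$ for some $s\in A(z,\alpha)$. Indeed, Backward gives $v\in X$ and a bit $b$ with $v^b=u$. Since $(A,Z)$ explains position $j$, we have $v=\langle z,\alpha,s'\rangle$ for some $s'\in A$. Take $s=s'b$.

(b) The set $A(z,\alpha)$ does not depend on $\alpha$. Let $s\in A(z,\alpha)$ and $\beta\in\mathcal A$. By Switch, $X$ contains a tuple of type $(z,\beta,j+1)$ whose fourth entry is $F_z(s)$. By (a), this tuple is $\langle z,\beta,s'\rangle$ for some $s'\in A(z,\beta)$. Since $F_z$ is injective on $D$, we get $s'=s$.

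(c) The set does not depend on $z\in Z'$ either. By Swap, $A(z,F_{z'})\subseteq A(z',F_z)$ for all $z,z'\in Z'$. Now apply (b), and exchange the roles of $z$ and $z'$.

(d) The common set $A'$ is nonempty, by Forward applied to $\langle z,\alpha,s\rangle$ for any $s\in A$.

Together, these show that $(A',Z')$ explains position $j+1$, and the claim follows.

By Start, position $0$ is explained by the set containing only the empty string, with $Z=\mathbb F_q$. Apply Claim 1 repeatedly, as long as $j<N$ and $|A|<k$. At position $j$ we have $|Z|\ge q-2k^2Nj>2k^2N(N-j)$. Thus the condition on $Z$ holds at every step, and $Z$ remains nonempty.

Suppose that the process reaches position $N$, and take $s\in A$ and $z\in Z$. Then $\langle z,\alpha,s\rangle\in X$ for every clause automaton $\alpha$. By Reject, $s$ satisfies $\varphi$, a contradiction.

The process therefore stops at a position $j$ with $|A|\ge k$. Lemma 1 gives $g\in\mathcal G$ with $j(g)\le j$ and $|g(A)|\ge\kappa^{t-1}/2$. For $z\in Z$ and every $s\in A$ we have $\langle z,g,s\rangle\in X$, so Output gives $o(g,g(s))\in X$. The number of outputs in $X$ is thus at least
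$$\kappa^{t-1}/2\ \ge\ 2\kappa^{t-2}\ =\ 2M/\kappa^7\ \ge\ 2M^{1-\delta}.$$

*Layering.* Let $T$ be the number of atoms constructed so far. The layered system has atoms $(u,\ell)$ for $0\le\ell\le T$. For every $\ell<T$, it has the rule $(u,\ell)\to V\times\{\ell+1\}$ for each old rule $u\to V$, and the rule $(u,\ell)\to\{(u,\ell+1)\}$ for each old atom $u$. Its input is the old input on level $0$, and its outputs are the old outputs on level $T$.

Repeating an old closed set on every level gives a closed set, which proves the first assertion of the lemma. Conversely, the levels of a closed set that contains the input form a chain $\emptyset\ne X_0\subseteq\dots\subseteq X_T$ of subsets of a $T$-element set. Hence $X_\ell=X_{\ell+1}$ for some $\ell<T$. This set is closed in the old system, contains the old input, and is contained in $X_T$. The second assertion follows.

Finally, the numbers of atoms and rules are bounded by a fixed polynomial in $N\le M$. They are therefore at most $M^c$, for a constant $c$ that depends only on $\delta$. $\square$

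**Proof of Lemma 3.** Apply Lemma 2 with $\delta=\epsilon/2$, and let $r=\lceil(c+2)/\delta\rceil$. We may assume that $M\ge r+2$.

Place one copy of the gadget at depth $0$, and call its input the root. For $0\le i<r-1$, identify each output of each copy at depth $i$ with the input of a fresh copy at depth $i+1$. There are $M^i$ copies at depth $i$. Call the $M^r$ outputs of the copies at depth $r-1$ the *leaves*. The resulting system is layered, and
$$M^r\le d\le M^c(1+M+\dots+M^{r-1}),\qquad\text{so}\qquad M^r\le n\le M^{r+c}.$$

The list of constraints contains:

- the root requirement, $M^r$ times;
- each rule of each copy at depth $i$, $M^{r-i}$ times;
- the rule $u\to\emptyset$ for each leaf $u$, once.

Its length is at least $M^r$ and at most $(r+2)M^{r+c}\le M^{r+c+1}$.

Suppose that $\varphi$ is satisfiable. Choose the root and proceed by depth. In each copy whose input has been chosen, use the closed set from Lemma 2. In every other copy, use the empty set. Only leaf rules are violated, and at most $M^{\delta r}$ of them. Since $r/(r+c)\ge1-\delta$, the violated fraction is at most
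$$M^{-(1-\delta)r}\le n^{-(1-\delta)r/(r+c)}\le n^{-1+2\delta}.$$

Now suppose that $\varphi$ is unsatisfiable, and let $X$ be any set of atoms. We show that $X$ violates at least $\frac12M^{(1-\delta)r}$ entries of the list. This is clear if $X$ omits the root, so assume that it contains the root.

Call a copy *active* if its input is in $X$, and *broken* if $X$ violates one of its rules. Let $b_i$ be the number of active copies at depth $i$, and let $b_r$ be the number of leaves in $X$. Then $b_0=1$. If at most half of the active copies at depth $i$ are broken, Lemma 2 gives
$$b_{i+1}\ge\frac{b_i}{2}\cdot2M^{1-\delta}=b_iM^{1-\delta}.$$
If this happens at every depth, then $X$ violates $b_r\ge M^{(1-\delta)r}$ leaf rules. Otherwise, let $i$ be the first depth at which more than half of the active copies are broken. These copies account for at least
$$\tfrac12M^{(1-\delta)i}\cdot M^{r-i}\ge\tfrac12M^{(1-\delta)r}$$
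violated entries. In all cases, the violated fraction is at least
$$\tfrac12M^{-\delta r-c-1}\ge M^{-\delta r-c-2}\ge M^{-2\delta r}\ge n^{-2\delta}.\qquad\square$$

**Proof of Lemma 4.** For the second assertion, a violated rule has $w_u>0$ and $w_v\le0$ for all $v\in V$. A violated root requirement has $w_{\mathrm{root}}\le0$. In both cases $a\cdot w\le0$.

For the first assertion, let $\lambda(u)\in\{0,\dots,\Lambda\}$ be the level of $u$, and note that $\Lambda+1\le d$. Set
$$w_u=\begin{cases}(\lambda(u)+1)\,d^{\Lambda+1}&u\in X,\\ -d^{\Lambda-\lambda(u)}&u\notin X.\end{cases}$$
If the root is in $X$, then $w_{\mathrm{root}}>0$. Consider a satisfied rule $u\to V$, and write $\lambda=\lambda(u)$. There are three cases.

- If $u\notin X$ and $V=\emptyset$, then $a\cdot w=-w_u>0$.
- If $u\notin X$ and $V\neq\emptyset$, then $\sum_{v\in V}w_v\ge-(d-1)d^{\Lambda-\lambda-1}>w_u$.
- If $u\in X$, then $V$ meets $X$, so $\sum_{v\in V}w_v\ge(\lambda+2)d^{\Lambda+1}-(d-1)d^{\Lambda}>w_u$.

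Thus $a\cdot w$ is a positive integer. It is at most $d(\Lambda+1)d^{\Lambda+1}\le B$. $\square$

**Proof of Theorem 1.** Apply Lemma 3 with $\epsilon/2$ in place of $\epsilon$, and let $a_1,\dots,a_K$ be the vectors of the listed constraints. By repeating the list, we may assume that $K\ge n$. Lemma 4 gives:

- **(Y)** If $\varphi$ is satisfiable, some $w^*\in\mathbb Z^d$ has $1\le a_i\cdot w^*\le B$ for all but at most an $n^{-1+\epsilon/2}$ fraction of the indices.
- **(N)** If $\varphi$ is unsatisfiable, every $w\in\mathbb R^d$ has $a_i\cdot w\le0$ for at least an $n^{-\epsilon/2}$ fraction of the indices.

Let $a_0=-\sum_{i=1}^Ka_i$. The sample consists of the triplets $(a_i,1,1)$ and $(-a_i,-1,1)$ for $0\le i\le K$. The opponent uses the zero predictor, whose error on every point is indeed $1$.

The sum of $y\cdot(x,1)$ over the sample is zero. Since all residuals of the zero predictor are $\pm1$, the gradients of both the square error and the absolute error vanish there. By convexity, the opponent minimizes both.

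In case (Y), the strategy $(w^*/B,0)$ wins both points of every index with $1\le a_i\cdot w^*\le B$. For large $n$, its loss is at most $n^{-1+\epsilon/2}+1/n\le n^{-1+\epsilon}$.

In case (N), let $h=(w,\theta)$ be any strategy. If it wins both points of index $i$, then $w\cdot a_i+\theta>0$ and $-w\cdot a_i+\theta<0$, so $w\cdot a_i>0$. For large $n$, its loss is therefore at least
$$\frac{n^{-\epsilon/2}K}{2(K+1)}\ge\frac{n^{-\epsilon/2}}4\ge n^{-\epsilon}.$$

The ratio between the two thresholds is $n^{1-2\epsilon}$. Since $\epsilon$ is arbitrary, the last assertion of the theorem follows. $\square$

**Proof of Corollary 1.** Run the learner on the uniform distribution over the sample of Theorem 1, and compute the loss of its output exactly. Accept if the loss is less than $n^{-\epsilon}$. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable formula is never accepted. $\square$

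**Proof of Corollary 2.** For the first problem, label $a_i$ positive and $-a_i$ negative, for $1\le i\le K$. In case (Y), the halfspace $\{x:w^*\cdot x>0\}$ errs on at most an $n^{-1+\epsilon/2}$ fraction of the points. An open or closed affine halfspace with normal $w$ that classifies both $a_i$ and $-a_i$ correctly satisfies $w\cdot a_i>0$. In case (N), its error is therefore at least $n^{-\epsilon/2}/2$, which exceeds $n^{-\epsilon}$ for large $n$.

For the second problem, introduce for each atom a Boolean variable that is true when the atom is *not* in $X$. Every constraint of Lemma 3 then becomes a clause with at most one positive literal. $\square$

## Appendix B: Omitted proofs from Section 4

**Proof of Theorem 2.** Use the vectors $a_1,\dots,a_K$ from the proof of Theorem 1, and let $U=2B+1$. For each index $i$, create two *sites*: the instance $a_i$ with the interval $[1,U]$, and the instance $-a_i$ with the interval $[-U,-1]$. Each site contributes two points to the sample, labeled by the endpoints of its interval. All numbers have polynomially many bits.

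A strategy *misses* a site if its prediction lies outside the interval. If $h=(w,\theta)$ misses neither site of index $i$, then $w\cdot a_i\ge1$. Hence, if $h$ misses a fraction $\zeta$ of the sites,
$$\frac1K\,|\{i:w\cdot a_i\le0\}|\le2\zeta. \tag{1}$$

Assume for now that $\varphi$ is satisfiable. Let $h^*=(2w^*,0)$ and $\eta=n^{-1+\epsilon/2}$. Call a site *good* if the prediction of $h^*$ lies in the interior of its interval. By (Y), at most an $\eta$ fraction of the sites are not good.

*The promises hold.* At a good site, any prediction other than that of $h^*$ is strictly farther from one of the endpoints. A rival therefore obtains at most half of the two points, and $h^*$ is an $\eta/2$-equilibrium. Moreover, the two residuals of $h^*$ at a good site have opposite signs, so $\operatorname{depth}(h^*)\ge(1-\eta)/2$.

*A solution misses few sites.* Let $h$ miss a fraction $\zeta$ of the sites, and let $\gamma=n^{-\epsilon}$.

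For the first task, consider the rival $g=h+\tau(h^*-h)$ with $\tau\in(0,1)$ sufficiently small. At a good site that $h$ misses, $g$ is closer to both endpoints. At a good site that $h$ does not miss, both predictions lie in the interval, so each player obtains exactly half. Consequently,
$$\pi(g,h)\ge\frac12+\frac{\zeta-\eta}{2}-\frac\eta2 .$$
If $h$ is a $\gamma$-equilibrium, it follows that $\zeta\le2\gamma+2\eta$.

For the second task, let $v$ be $h^*-h$ plus a small positive constant. Choose the constant so that $v$ is nonzero at every site, and has the sign of $h^*-h$ at every site where the latter is nonzero. We count the points with $(y-h(x))v(x)\le0$.

- A good site that $h$ misses contributes none, because both residuals have the sign of $h^*-h$.
- A good site at which $h$ predicts an endpoint contributes one. One residual is zero, and the other has the sign of $h^*-h$.
- A good site at which $h$ predicts an interior value contributes one, because the residuals have opposite signs.
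- Any other site contributes at most two.

Thus $\operatorname{depth}(h)\le(1-\zeta+2\eta)/2$. If the depth is at least $1/2-\gamma$, then again $\zeta\le2\gamma+2\eta$.

By (1), a solution $h=(w,\theta)$ to either task has $w\cdot a_i\le0$ for a fraction of the indices that is at most
$$4n^{-\epsilon}+4n^{-1+\epsilon/2}<n^{-\epsilon/2},$$
where the inequality holds for large $n$.

*Deciding satisfiability.* Given an arbitrary $\varphi$, run the supposed algorithm on the sample, and stop it if it exceeds its polynomial time bound. Accept if it returns a strategy $(w,\theta)$ with $w\cdot a_i\le0$ for less than an $n^{-\epsilon/2}$ fraction of the indices. We have just shown that every satisfiable formula is accepted. By (N), no unsatisfiable formula is accepted. Hence P = NP. $\square$
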